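\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\SAC}{\mathsf{SAC}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}
\newcommand{\eps}{\varepsilon}

\title{Randomized Strategyproof Two-Facility Location:\\ Below Factor Three on Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized mechanisms that locate two facilities, are strategyproof in expectation, and approximately minimize the total distance from the agents to their nearest facilities.
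The best ratios in the literature are \(\frac{74+4\sqrt3}{23}\approx3.5186\) on Ptolemaic spaces [Chan, Lin, and Wang, 2026] and \(4\) on general metric spaces [Lu et al., EC'10].
We introduce the Shift-and-Cap mechanism, which is strategyproof on every metric space and has approximation ratio at most \(2.9\).
It opens one facility at a uniformly random report and samples a second report by a rule that ignores short distances and discounts long ones.
With the first facility fixed, this rule can be manipulated.
We show that the gain never exceeds the agent's loss in the event that her own false report is drawn first.

We also prove two lower bounds.
The ratio of Shift-and-Cap is at least \(\frac{67}{24}\approx2.79\), already on the line.
On a star-shaped metric tree, every strategyproof mechanism that opens facilities only at reported locations has ratio at least \(\frac94\).
\end{abstract}

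\section{Introduction}\label{sec:introduction}

In strategic facility location, agents report points of a metric space, and a planner uses the reports to decide where to open facilities.
Each agent wants a facility close to her true location, and the planner wants to minimize the social cost, which is the sum of the agents' distances to their nearest facilities.
Payments are not available, so the placement rule itself must make honest reporting optimal.
Procaccia and Tennenholtz \cite{PT13} proposed judging such strategyproof rules by their approximation ratio.

For one facility on the line, incentives cost nothing, because the median is both optimal and strategyproof \cite{Moulin80,PT13}.
With two facilities on the line and \(n\ge5\) agents, the best deterministic ratio is already \(n-2\) \cite{PT13,FT14}.

\paragraph{Randomized Mechanisms for Two Facilities.}
Lu, Sun, Wang, and Zhu \cite{LSWZ10} obtained a constant ratio with the Proportional mechanism.
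It opens one facility at a uniformly random report, called the \emph{anchor}, and the other at a report drawn in proportion to its distance from the anchor.
Proportional is a strategyproof \(4\)-approximation on every metric space.

Three independent papers improved this bound in 2026 \cite{MP26,CLW26,Jia26}.
All three mix Proportional with the Pairwise-Distance (or Global Pair) mechanism, which draws a pair of reports in proportion to the distance between them.
Ma and Peng \cite{MP26} obtained ratio \(\frac{11}3\) on Ptolemaic spaces, a class that includes Euclidean spaces and trees.
Chan, Lin, and Wang \cite{CLW26} showed that the best fixed mixture, Hybrid-Distance, has ratio \(\frac{74+4\sqrt3}{23}\approx3.5186\) on this class, and Jia \cite{Jia26} found the same value on the line.

This approach has two limitations.
First, Pairwise-Distance can be manipulated on some non-Ptolemaic spaces \cite{MP26}.
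Second, there is a single sequence of line profiles on which the ratios of the two components tend to \(10-4\sqrt3\approx3.07\) and \(4\) \cite[proof of Proposition~1]{CLW26}.
No mixture of them can therefore reach \(3\), even if the mixing probability depends on the profile.
We address the following question.

\begin{quote}
\emph{Is there a strategyproof two-facility mechanism with ratio below \(3\), and does it need any geometry beyond the triangle inequality?}
\end{quote}

\subsection{Our Contributions}\label{subsec:contributions}

\begin{itemize}
\item \textbf{Ratio \(2.9\) on every metric space.}
The \emph{Shift-and-Cap} mechanism is strategyproof in expectation on every metric space (Theorem~\ref{thm:sp}) and has ratio at most \(\frac{29}{10}\) (Theorem~\ref{thm:main}).
This lowers the ratio in the main theorem of \cite{CLW26} and removes the Ptolemaic assumption from the accompanying incentive guarantee.

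The mechanism changes the second draw of Proportional in two ways.
The \emph{shift} gives probability zero to reports close to the anchor, where a second facility would often be wasted.
The \emph{cap} lowers the probability of reports that lie well beyond a large group of agents.

\item \textbf{Lower bounds.}
The ratio of Shift-and-Cap is at least \(\frac{67}{24}\) on the line (Proposition~\ref{prop:line}), so our analysis loses less than \(0.11\).
We do not determine the exact ratio.
Like the randomized mechanisms above, Shift-and-Cap opens facilities only at reports.
On a star-shaped tree, no strategyproof mechanism with this property has ratio below \(\frac94\) (Proposition~\ref{prop:star}).
\end{itemize}

\paragraph{Relation to earlier techniques.}
The uniform anchor, and the analysis that conditions on its optimal cluster, are due to Lu et al.~\cite{LSWZ10}.
Retaining the slack that arises when both facilities fall in one cluster is central to \cite{MP26,CLW26}, and our agent-by-agent charging is modeled on the one-row inequality of \cite{CLW26}.
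The incentive argument is of a different kind.
Proportional and the Random-Anchor Volume mechanism for three facilities \cite{AMS26} are strategyproof conditional on each anchor.
Shift-and-Cap is not, and its proof balances gains and losses across anchors.

\subsection{Other Related Work}\label{subsec:related}

For unrestricted randomized two-facility mechanisms, Ma and Peng \cite{MP26} raised the lower bound from \(1.045\) \cite{LWZ09} to \(\frac{1+\sqrt2}2\).
Barak, Gupta, and Talgam-Cohen \cite{BGT24} analyzed the proportional draw on the line when the first facility is given.
Constant ratios for three facilities on the line appear in \cite{AMS26,CLW26,Jia26}.
More facilities have been studied when there is one fewer facility than agents \cite{EGTPS11,CLW26}, and when selected agents must use their own facility \cite{FT13}.
See \cite{CFLLW21} for a survey.

\section{Preliminaries}\label{sec:preliminaries}

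The agents \(N=\{1,\ldots,n\}\) have locations \(\mathbf x=(x_1,\ldots,x_n)\) in a metric space \((\Omega,d)\), and we write \(d_{ij}=d(x_i,x_j)\).
A randomized two-facility mechanism \(\M\) maps each profile to a distribution over sets \(F\subseteq\Omega\) of one or two points.
With \(d(x,F)=\min_{y\in F}d(x,y)\), put
\[
 \SC(\M,\mathbf x)=\E_{F\sim\M(\mathbf x)}\sum_{i\in N}d(x_i,F),
 \qquad
 \OPT(\mathbf x)=\inf_{1\le|F|\le2}\ \sum_{i\in N}d(x_i,F).
\]
The infimum ranges over all of \(\Omega\), not only over the reports.
The mechanism has approximation ratio at most \(\rho\) if \(\SC(\M,\mathbf x)\le\rho\OPT(\mathbf x)\) for all \(n\) and \(\mathbf x\).

\begin{definition}[Strategyproofness]
A mechanism \(\M\) is \emph{strategyproof} (in expectation) if, for all \(\mathbf x\), \(i\in N\), and \(z\in\Omega\),
\[
 \E_{F\sim\M(\mathbf x)}\,d(x_i,F)\le\E_{F\sim\M(z,\mathbf x_{-i})}\,d(x_i,F).
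\]
\end{definition}

We write \(\pos t=\max\{t,0\}\).
For a random variable \(X\) and an event \(G\), we write \(\E\pos X\) for the expectation of \(\pos X\), and \(\E[X;G]\) for \(\E[X\mathbf 1_G]\).

\section{Two Facilities}\label{sec:two-facility}

The second draw depends only on the distances from the anchor.
Let \(\xi\ge0\) be a random variable with finite support and \(\Pr[\xi>0]>0\); it will be the distance from the anchor to a random report.
For a radius \(r\ge0\), let \(\theta(r)\ge0\) be the unique solution of
\begin{equation}\label{eq:theta}
 \E\pos{\min\{\xi,r/2\}-\theta(r)/2}=\tfrac23\,\theta(r).
\end{equation}
Since \(\E\pos X=\max_G\E[X;G]\), where \(G\) ranges over events, an equivalent formula is
\begin{equation}\label{eq:theta-max}
 \theta(r)=\max_G\frac{\E[\min\{\xi,r/2\};G]}{\frac23+\frac12\Pr[G]}.
\end{equation}
Define
\begin{equation}\label{eq:weights}
 g(r)=\frac{r}{\max\{\tau,\theta(r)\}},
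 \qquad
 f(r)=\pos{g(r)-\tfrac12},
\end{equation}
where \(\tau>0\) is chosen so that \(\E f(\xi)=1\).
Lemma~\ref{lem:weights} shows that there is exactly one such \(\tau\).
Subtracting \(\frac12\) is the shift, and including \(\theta(r)\) in the denominator is the cap.
Without either, \(f(r)\) would be the Proportional weight \(r/\E\xi\).

\begin{definition}[Shift-and-Cap mechanism \(\SAC\)]\label{def:sac}
If all reports coincide, open a facility at that point.
Otherwise draw an anchor \(i\in N\) uniformly.
Let \(f_i\) be the function \eqref{eq:weights} for \(\xi=d_{iJ}\), with \(J\) uniform on \(N\).
Draw \(j\in N\) with probability \(f_i(d_{ij})/n\), and output \(\{x_i,x_j\}\).
\end{definition}

\begin{example}
On the line profile \((0,1,7)\) with anchor \(0\), we have \(\tau=2\), \(\theta(7)=\frac32\), and \(f(1)=0\), so the middle agent pays \(1\).
If she reports \(\frac32\), then \(\tau=\frac{17}8\), \(\theta(7)=\frac53\), and \(f(\frac32)=\frac7{34}\).
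She now pays \(\frac12\) with positive probability and \(1\) otherwise.
Thus the second draw alone is not strategyproof.
\end{example}

\begin{theorem}\label{thm:sp}
The Shift-and-Cap mechanism is strategyproof on every metric space.
\end{theorem}

\begin{theorem}\label{thm:main}
On every metric space, every profile \(\mathbf x\) satisfies
\[
 \SC(\SAC,\mathbf x)\le\tfrac{29}{10}\OPT(\mathbf x).
\]
\end{theorem}

Subsection~\ref{sec:weights} collects the facts about \(f\) that both proofs use.
Subsections~\ref{sec:sp} and~\ref{sec:apx} prove the two theorems, and Subsection~\ref{sec:lower} gives the lower bounds.

\subsection{Properties of the sampling weights}\label{sec:weights}

By \eqref{eq:theta-max}, \(\theta(r)\) is nondecreasing, \(\theta(r)/r\) is nonincreasing, and \(0<\theta(r)\le3r/7\) for \(r>0\).
Call a radius \(r\) \emph{capped} if \(\theta(r)\ge\tau\).
Every radius larger than a capped radius is capped, and
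\begin{equation}\label{eq:g-cases}
 g(r)=r/\tau\ \text{ if \(r\) is uncapped},
 \qquad
 g(r)=r/\theta(r)\ge\tfrac73\ \text{ if \(r\) is capped}.
\end{equation}
Moreover, \(g(r)\) is nondecreasing and \(g(r)/r\) is nonincreasing.
Hence
\begin{equation}\label{eq:growth}
 f(r)\le f(t)+\bigl(f(t)+\tfrac12\bigr)\frac{\pos{r-t}}{t}
 \qquad(r\ge0,\ t>0).
\end{equation}

\begin{lemma}\label{lem:weights}
There is a unique \(\tau>0\) with \(\E f(\xi)=1\).
For this \(\tau\), let \(C\) be the event that \(\xi\) is capped.
Then:
\begin{enumerate}
\item[(a)] \(\E[g(\xi);C]\le\frac23\);
\item[(b)] \(\E[\xi/\tau-g(\xi)]\le\frac14\), and \(\E\xi\le\frac74\tau\);
\item[(c)] \(\E\bigl[g(\xi)\min\{r,\xi/2\}/\theta(\xi);C\bigr]\le\frac12g(r)\) for every capped \(r\);
\item[(d)] \(\E\pos{2\min\{\xi,r\}-r}\le\frac23\tau\) for every capped \(r\).
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of \(\tau\), \(\E f(\xi)\) is continuous and nonincreasing, and it tends to \(0\) as \(\tau\to\infty\).
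Let \(q=\Pr[\xi>0]\).
For \(r>0\), \eqref{eq:theta} gives \(\frac23\theta(r)\le\frac q2(r-\theta(r))\), that is, \(r/\theta(r)\ge1+\frac4{3q}\).
Thus \(\E f(\xi)>1\) for small \(\tau\), and a solution exists.
Fix any solution and rescale so that \(\tau=1\).
Put
\[
 p=\E[g(\xi);C],
 \qquad
 u=\E[f(\xi);C^c]=1-p+\tfrac12\Pr[C].
\]
Let \(r\) be capped, so \(\theta(r)\ge1\).
Outside \(C\), the integrand in \eqref{eq:theta} is at most \(\pos{\xi-\frac12}=f(\xi)\).
On \(C\), it is at most \(\min\{\xi,r/2\}-\frac12\), which is positive because capped radii are at least \(\frac73\).
Therefore
\begin{equation}\label{eq:cap-basic}
 \tfrac23\theta(r)\le1-p+\E[\min\{\xi,r/2\};C].
\end{equation}
We will also use the fact that
\begin{equation}\label{eq:five-fourths}
 \alpha+\beta\le1+\alpha\beta\le\tfrac54
 \qquad\text{if }\alpha,\beta\in[0,1]\text{ and }\alpha\beta\le\tfrac14.
\end{equation}

\emph{Part (a) and uniqueness.}
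If \(\Pr[C]>0\), let \(r\) be the smallest capped value of \(\xi\).
On \(C\), the integrand in \eqref{eq:theta} equals \(\frac12\theta(r)(g(r)-1)\), and \(g(r)\le g(\xi)\).
Dividing \eqref{eq:theta} by \(\theta(r)\ge1\) gives
\[
 \tfrac23\le u+\tfrac12\bigl(p-\Pr[C]\bigr)=1-\tfrac p2.
\]
So \(p\le\frac23\) and \(u\ge\frac13\), and both bounds are trivial if \(\Pr[C]=0\).
In particular, some uncapped value of \(\xi\) has positive weight.
That weight is strictly decreasing in \(\tau\) near \(1\), which proves uniqueness.

\emph{Part (b).}
Let \(W=\E[\xi;C]\), so that \(\E[\xi-g(\xi)]=W-p\).
Suppose that \(\Pr[C]>0\), since otherwise \(W-p=0\).
For \(s,t>0\), applying \eqref{eq:five-fourths} to \(\min\{1,\frac s{2t}\}\) and \(\min\{1,\frac t{2s}\}\) gives
\[
 s\min\{t,s/2\}+t\min\{s,t/2\}\le\tfrac54st.
\]
Multiply \eqref{eq:cap-basic} by \(r\) and integrate \(r\) against the law of \(\xi\) on \(C\).
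Symmetrizing the double integral yields
\[
 \tfrac23\E[\xi\theta(\xi);C]\le(1-p)W+\tfrac58W^2.
\]
By Cauchy--Schwarz, \(W^2\le p\,\E[\xi\theta(\xi);C]\).
Hence \(\frac23W\le p(1-p)+\frac58pW\), and
\[
 W-p\le\frac{p(8-9p)}{16-15p}\le\frac14.
\]
The last step is \(36p^2-47p+16\ge0\), and this quadratic has negative discriminant.
Since \(\E g(\xi)\le\E f(\xi)+\frac12=\frac32\), we also get \(\E\xi\le\frac74\).

\emph{Part (c).}
On \(C\), set
\[
 \alpha=\frac{\min\{r,\xi/2\}}{\theta(\xi)g(r)},
 \qquad
 \beta=\frac{\min\{\xi,r/2\}}{\theta(r)g(\xi)}.
\]
We have \(\alpha\le1\): use \(\theta(\xi)\ge\theta(r)\) if \(\xi\ge r\), and \(g(\xi)\le g(r)\) otherwise.
Symmetrically, \(\beta\le1\).
The denominators multiply to \(\xi r\), so \(\alpha\beta\le\frac14\).
Dividing \eqref{eq:cap-basic} by \(\theta(r)\ge1\) gives \(\E[g(\xi)\beta;C]\ge p-\frac13\).
By \eqref{eq:five-fourths} and part (a),
\[
 \E[g(\xi)\alpha;C]\le\tfrac54p-\bigl(p-\tfrac13\bigr)\le\tfrac12.
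\]

\emph{Part (d).}
Write \(\theta=\theta(r)\in[1,r)\).
Then
\[
 \tfrac12\pos{2\min\{\xi,r\}-r}
 =\pos{\min\{\xi,r\}-\theta/2}-\pos{\min\{\xi,r/2\}-\theta/2}.
\]
Outside \(C\), the first term on the right is at most \(f(\xi)\).
On \(C\), it is at most \(\theta f(\xi)\), because \(\min\{\xi,r\}/\theta\le g(\min\{\xi,r\})\le g(\xi)\).
By \eqref{eq:theta}, the expectation of the right-hand side is at most
\[
 u+\theta(1-u)-\tfrac23\theta=\tfrac13+(\theta-1)\bigl(\tfrac13-u\bigr)\le\tfrac13.\qedhere
\]
\end{proof}

\subsection{Strategyproofness}\label{sec:sp}

Fix an agent at \(x\) and a misreport \(z\), and let \(\delta=d(x,z)>0\).
If the truthful profile occupies at most two points, the mechanism opens all of them because \(f(0)=0\), and the agent has nothing to gain.
We therefore assume that it occupies at least three points.

We move the agent's mass from \(x\) to \(z\) gradually.
This is a continuous analogue of moving co-located agents one at a time, as in \cite{LSWZ10}.
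Let \(\mu_0\) be the empirical distribution of the truthful profile.
For \(s\in[0,1/n]\), obtain \(\mu_s\) by transferring mass \(s\) from \(x\) to \(z\).
Each \(\mu_s\) has at least two support points, all in the finite set \(X=\{x_1,\ldots,x_n,z\}\).
For \(v\in X\), let \(\theta_v,\tau_v,g_v,f_v\) be defined from \(\xi=d(v,Y)\) with \(Y\sim\mu_s\).
Put
\[
 K_v(s)=\sum_{y\in X}\mu_s(y)f_v(d(v,y))\min\{d(x,v),d(x,y)\},
 \qquad
 K(s)=\sum_{v\in X}\mu_s(v)K_v(s).
\]
The agent's expected cost is \(K(0)\) if she is truthful and \(K(1/n)\) if she reports \(z\).

The numbers \(\theta_v(d(v,y))\) are continuous in \(s\) by \eqref{eq:theta-max}.
So is \(\tau_v\), as the unique root of a jointly continuous function that is monotone in \(\tau\).
All these functions of \(s\) are semialgebraic.
A semialgebraic function of one variable is differentiable outside a finite set, and its sign is constant on each of finitely many intervals \cite{vdD98}.
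Thus, after deleting finitely many values of \(s\), we are left with open intervals on which everything is differentiable and every comparison made in \eqref{eq:theta} and \eqref{eq:weights} at the radii \(d(v,y)\) has a fixed outcome.
Fix \(s\) in such an interval, and use a dot for \(d/ds\).
Because \(K_x=0\),
\begin{equation}\label{eq:K-dot}
 \dot K=K_z+\sum_{v\in X}\mu_s(v)\dot K_v.
\end{equation}
The term \(K_z\) is the agent's loss from being the anchor at a false location.
The next lemma shows that she can gain only from anchors in the set
\[
 H=\{v\in X:\ d(v,x)>\delta\text{ and }\sigma_v>2\delta\},
 \qquad\text{where }\ \sigma_v=\max\{\tau_v,\theta_v(d(v,x))\}.
\]

\begin{lemma}\label{lem:gain}
We have \(\dot K_v\ge-\delta/2\) for \(v\in H\), and \(\dot K_v\ge0\) for \(v\notin H\).
\end{lemma}

\begin{proof}
Drop the subscript \(v\) from \(\theta,\tau,\sigma,g,f\).
Let \(r_y=d(v,y)\), \(r=r_x\), and \(r'=r_z\), so that \(|r-r'|\le\delta\).
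A second facility at \(y\) saves the agent \(b_y=\pos{r-d(x,y)}\in[0,r]\), and \(K_v=r-\sum_y\mu_s(y)f(r_y)b_y\).
With \(e_y=\mu_s(y)\frac{d}{ds}f(r_y)\), this gives
\begin{equation}\label{eq:gain-exact}
 -\dot K_v=f(r')\pos{r-\delta}-f(r)r+\sum_ye_yb_y.
\end{equation}

For each \(y\) with \(r_y\) capped, define
\[
 h_y(t)=\pos{\frac{\min\{t,r_y/2\}}{\theta(r_y)}-\frac12},
 \qquad
 \omega_y=\frac{\mu_s(y)g(r_y)}{\frac23+\frac12\Pr[h_y(\xi)>0]}.
\]
Equation \eqref{eq:theta} says that \(\E h_y(\xi)=\frac23\).
Differentiating it gives
\[
 h_y(r')-h_y(r)=\frac{\dot\theta(r_y)}{\theta(r_y)}\Bigl(\tfrac23+\tfrac12\Pr[h_y(\xi)>0]\Bigr),
 \qquad\text{so}\qquad
 e_y=-\omega_y\bigl(h_y(r')-h_y(r)\bigr).
\]
Let \(Q=\sum_y\omega_yh_y\), with the sum over these \(y\), and put \(\Delta_Q=Q(r')-Q(r)\) and \(\Delta_f=f(r')-f(r)\).
The numbers \(e_y\) at capped radii have a common sign and sum to \(-\Delta_Q\).
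At uncapped radii, \(f(r_y)\) changes only through \(\tau\), so these \(e_y\) also have a common sign.
Differentiating \(\E f(\xi)=1\) shows that they sum to \(\Delta_Q-\Delta_f\).
Hence \eqref{eq:gain-exact} implies
\begin{equation}\label{eq:gain-bound}
 -\dot K_v\le f(r')\pos{r-\delta}-f(r)r+r\pos{-\Delta_Q}+r\pos{\Delta_Q-\Delta_f}.
\end{equation}

We claim that, for \(0\le t<t'\),
\begin{equation}\label{eq:Q}
 Q(t')-Q(t)\le
 \begin{cases}
  f(t')-f(t),&\text{if \(t'\) is uncapped},\\
  f(t')(1-t/t'),&\text{if \(t'\) is capped}.
 \end{cases}
\end{equation}
Each \(h_y\) vanishes on \([0,\tau/2]\) and has slope at most \(1/\tau\), and \(\sum_y\omega_y\le1\) by Lemma~\ref{lem:weights}(a).
This proves the first case.
For the second, note that
\[
 h_y(t')-h_y(t)\le\Bigl(1-\frac t{t'}\Bigr)\frac{\min\{t',r_y/2\}}{\theta(r_y)}.
\]
Since \(\omega_y\le\frac32\mu_s(y)g(r_y)\), Lemma~\ref{lem:weights}(c) gives \(Q(t')-Q(t)\le\frac34g(t')(1-t/t')\).
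Finally, \(\frac34g(t')\le g(t')-\frac12\) by \eqref{eq:g-cases}.

\paragraph{Case 1: \(r'<r\).}
The last two terms of \eqref{eq:gain-bound} sum to \(r\max\{-\Delta_Q,-\Delta_f\}\).
If \(-\Delta_Q\le-\Delta_f\), the right-hand side of \eqref{eq:gain-bound} is \(f(r')(\pos{r-\delta}-r)\le0\).
Otherwise \(r\) is capped by \eqref{eq:Q}.
Using \(\pos{r-\delta}\le r'\), the right-hand side is then at most
\(f(r)r'-f(r)r+f(r)(r-r')=0\).

\paragraph{Case 2: \(r'\ge r\) and \(\Delta_Q>\Delta_f\).}
Now \(r'>r\), and \(r'\) is capped by \eqref{eq:Q}.
Therefore
\[
 -\dot K_v\le r\Delta_Q-f(r')\min\{r,\delta\}
 \le f(r')\Bigl(\frac{r(r'-r)}{r'}-\min\{r,\delta\}\Bigr)\le0.
\]

\paragraph{Case 3: \(r'\ge r\) and \(\Delta_Q\le\Delta_f\).}
Here \(-\dot K_v\le f(r')\pos{r-\delta}-f(r)r\), which is nonpositive unless \(r>\delta\) and \(f(r')>0\).
In that event \(g(r')\le r'/\sigma\le(r+\delta)/\sigma\), and so
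\[
 -\dot K_v\le\Bigl(\frac{r+\delta}\sigma-\frac12\Bigr)(r-\delta)-\Bigl(\frac r\sigma-\frac12\Bigr)r
 =\frac\delta2-\frac{\delta^2}\sigma.
\]
This is at most \(\delta/2\), and it is positive only if \(\sigma>2\delta\).
\end{proof}

\begin{lemma}\label{lem:loss}
We have \(K_z\ge\frac\delta2\,\mu_s(H)\).
\end{lemma}

\begin{proof}
Put \(t_y=d(x,y)/\delta\) and \(\varphi_y=f_z(d(z,y))\).
Then \(\E\varphi_Y=1\) and \(K_z=\delta\,\E[\varphi_Y\min\{1,t_Y\}]\).

Suppose first that \(\tau_z\ge2\delta/3\).
Since \(d(z,y)\le(1+t_y)\delta\), we have \(\varphi_y\le1+\frac32t_y\).
Hence \(\varphi_y\pos{\frac12-t_y}\le\frac12\) for every \(y\), and this product is zero on \(H\).
It follows that
\[
 \frac{K_z}\delta\ge\frac12-\E\Bigl[\varphi_Y\pos{\tfrac12-t_Y}\Bigr]
 \ge\frac12-\frac{1-\mu_s(H)}2=\frac{\mu_s(H)}2.
\]

Now suppose that \(\tau_z<2\delta/3\), and let \(v\in H\).
We have \(\frac23\sigma_v\le\E\pos{d(v,Y)-\sigma_v/2}\).
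This follows from \eqref{eq:theta} if \(\sigma_v=\theta_v(d(v,x))\), and from \(\E f_v(d(v,Y))=1\) if \(\sigma_v=\tau_v\).
If \(d(z,v)\le\delta\), then Lemma~\ref{lem:weights}(b) would give
\[
 \tfrac43\delta<\tfrac23\sigma_v\le\E\pos{d(v,Y)-\delta}\le\E\,d(z,Y)\le\tfrac74\tau_z<\tfrac76\delta,
\]
which is impossible.
So \(d(z,v)>\delta>\tau_z\), and \(\varphi_v\ge\frac12\) by \eqref{eq:g-cases}.
As \(t_v>1\), the point \(v\) contributes at least \(\frac\delta2\mu_s(v)\) to \(K_z\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
By \eqref{eq:K-dot} and Lemmas~\ref{lem:gain} and~\ref{lem:loss}, \(\dot K\ge0\) at all but finitely many \(s\).
Since \(K\) is continuous, \(K(1/n)\ge K(0)\).
\end{proof}

\subsection{Approximation ratio}\label{sec:apx}

Fix a profile whose reports do not all coincide, and any two comparison facilities \(o_A,o_B\in\Omega\).
Partition \(N\) into clusters \(A\) and \(B\) by sending each agent to a nearest one, and let \(c_i\) be her distance to it.
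Set
\[
 a=\frac{|A|}n,\qquad b=\frac{|B|}n,\qquad
 C_A=\frac1n\sum_{i\in A}c_i,\qquad C_B=\frac1n\sum_{i\in B}c_i.
\]
Let \(\theta_i,\tau_i,g_i,f_i\) belong to anchor \(i\), and write \(f_{ij}=f_i(d_{ij})\).
The ordered pair \((i,j)\) is drawn with probability \(f_{ij}/n^2\).
We treat anchors in \(A\); those in \(B\) are symmetric.

For \(i\in A\) and \(k\in B\), define
\[
 R_i=d(x_i,o_B),\qquad
 \ell_{ik}=\pos{2\min\{d_{ik},R_i\}-R_i},\qquad
 V_i=\frac1n\sum_{k\in B}\ell_{ik}.
\]
Then \(\ell_{ik}\le\min\{d_{ik},R_i\}\).
Also \(d_{ik}\le c_k+\ell_{ik}\), because \(c_k\ge|d_{ik}-R_i|\).
Two agents \(j,k\) of the same cluster satisfy \(d_{jk}\le c_j+c_k\).
Consequently, for \(i\in A\),
\begin{equation}\label{eq:outcome}
 \frac1n\sum_{k\in N}\min\{d_{ik},d_{jk}\}\le C_A+C_B+ac_i+Z_{ij},
\end{equation}
where
\[
 Z_{ij}=
 \begin{cases}
  \dfrac1n\displaystyle\sum_{k\in B}\min\{\ell_{ik},c_j\},&j\in B,\\[4mm]
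  \min\{V_i,V_j\}-a\pos{c_i-c_j},&j\in A.
 \end{cases}
\]
The cap controls the terms with \(j\in B\), and the shift controls those with \(j\in A\).

\begin{lemma}\label{lem:cross}
For all \(i\in A\) and \(j\in B\), we have \(f_{ij}Z_{ij}\le\bigl(\frac43+\frac b2\bigr)c_j\).
\end{lemma}

\begin{proof}
Drop the subscript \(i\) from \(R,\theta,g,f\).
If \(R=0\) or \(c_j=0\), then \(Z_{ij}=0\), so assume that both are positive.
For \(c>0\), let \(L(c)=\frac1n\sum_{k\in B}\min\{\ell_{ik}/c,1\}\).
Since \(d_{ij}\le R+c_j\), it suffices to prove
\begin{equation}\label{eq:cross}
 f(R+c)L(c)\le\tfrac43+\tfrac b2.
\end{equation}

Suppose that \(c\le R\), and put \(r=R+c\), so that \(c\le r/2\le R\).
Then
\[
 \min\{\ell_{ik}/c,1\}\le\pos{\tfrac4r\min\{d_{ik},r/2\}-1}.
\]
This is clear if \(d_{ik}\ge r/2\).
Otherwise it follows from \(\ell_{ik}/c=\pos{1-(r-2d_{ik})/c}\) and \(c\le r/2\).
Let \(G\) be the set of \(k\in B\) for which the right-hand side is positive, and put \(q=|G|/n\le b\), \(U=\frac43+q\), and \(g=g(r)\).
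Applying \eqref{eq:theta-max} to \(G\), and using \(\theta(r)/r\le1/g\), gives
\[
 L(c)\le\min\{q,\ 2U/g-q\}.
\]
We may assume that \(f(r)=g-\frac12>0\).
If \(qg\le U\), then \(f(r)L(c)\le(g-\frac12)q\le U-\frac q2\).
If \(qg>U\), then \(g>1\) and
\[
 f(r)L(c)\le\Bigl(g-\frac12\Bigr)\Bigl(\frac{2U}g-q\Bigr)
 =U-\frac q2+(U-qg)\Bigl(1-\frac1g\Bigr)\le U-\frac q2.
\]
As \(U-\frac q2\le\frac43+\frac b2\), this proves \eqref{eq:cross} for \(c\le R\).

Suppose that \(c>R\).
Then \(L(c)=L(R)R/c\), because \(\ell_{ik}\le R\).
By \eqref{eq:growth} with \(t=2R\), we have \(f(R+c)\le\max\{f(2R),\frac12\}\,c/R\).
Hence \(f(R+c)L(c)\le\max\{f(2R),\frac12\}L(R)\), and \eqref{eq:cross} follows from the case \(c=R\) and from \(L(R)\le1\).
\end{proof}

We turn to outcomes with both facilities in \(A\).
Put
\begin{equation}\label{eq:constants}
 \lambda=1+\frac b2,\qquad
 \gamma=\frac34+\frac b2,\qquad
 \eta=\frac{27}{80}-\frac{13}{12}b+\frac54b^2.
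\end{equation}
For \(i\in A\), let \(\pi_i=\frac1n\sum_{j\in A}f_{ij}\) be the conditional probability of such an outcome, and let \(\kappa_i=V_i/\tau_i\).
These two quantities cannot both be large.

\begin{lemma}\label{lem:budget}
For every \(i\in A\), the pair \((\pi,\kappa)=(\pi_i,\kappa_i)\) satisfies
\begin{equation}\label{eq:budget}
 \pi+\kappa\le\lambda
 \qquad\text{or}\qquad
 \bigl(\pi+\kappa\le\lambda+\tfrac14\ \text{ and }\ \kappa\le\tfrac23\bigr).
\end{equation}
In particular, \(V_i\le\lambda\tau_i\).
\end{lemma}

\begin{proof}
Since \(g_i\le f_i+\frac12\), we have \(\frac1n\sum_{k\in B}g_i(d_{ik})\le\lambda-\pi_i\).
If \(R_i\) is uncapped, then \(\ell_{ik}/\tau_i\le g_i(\min\{d_{ik},R_i\})\le g_i(d_{ik})\), which gives the first alternative.
If \(R_i\) is capped, Lemma~\ref{lem:weights}(d) gives \(\kappa_i\le\frac23\).
Moreover, \(\ell_{ik}\le d_{ik}\) and the integrand in Lemma~\ref{lem:weights}(b) is nonnegative, so \(\kappa_i\le\lambda-\pi_i+\frac14\).
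\end{proof}

The following scalar inequality is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
Let \(a,b\ge0\) with \(a+b=1\), and define \(\lambda,\gamma,\eta\) by \eqref{eq:constants}.
Let \(\pi\in[0,1]\) and \(\kappa\ge0\) satisfy \eqref{eq:budget}.
For \(t\ge0\), put
\[
 \Phi_1(t)=\frac{2\kappa t}{t+\frac12},
 \qquad
 \Phi_2(t)=\lambda-at+\frac{t-\frac12}{t+\frac12}\cdot
 \begin{cases}
  \kappa,&t\ge\frac12,\\
  \frac47\lambda(1-t),&t<\frac12.
 \end{cases}
\]
Then there is \(m\ge0\) such that \(m\pi\le\eta\) and \(\max\{\Phi_1(t),\Phi_2(t)\}\le\gamma^2+mt\) for all \(t\ge0\).
\end{lemma}

\begin{lemma}\label{lem:same}
We have \(\displaystyle\frac1{n^2}\sum_{i,j\in A}f_{ij}Z_{ij}\le(a\gamma^2+\eta)C_A\).
\end{lemma}

\begin{proof}
We first divide the contribution of each pair between its two members.
For \(i,j\in A\) with \(d_{ij}>0\), define
\[
 w_{ij}=\frac{\min\{V_i,V_j\}}{d_{ij}},\qquad
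 T_{ij}=(f_{ij}+f_{ji})w_{ij},\qquad
 G_{ij}=\max\{2f_{ij}w_{ij},\ T_{ij}-af_{ij}\}.
\]
If \(d_{ij}=0\), then \(f_{ij}=f_{ji}=0\), and we set \(G_{ij}=0\).
Suppose that \(d_{ij}>0\) and \(c_i\ge c_j\).
Using \(d_{ij}\le c_i+c_j\) and \(G_{ij}+G_{ji}\ge2T_{ij}\), we obtain
\begin{align*}
 f_{ij}Z_{ij}+f_{ji}Z_{ji}
 &\le T_{ij}(c_i+c_j)-af_{ij}(c_i-c_j)\\
 &=2T_{ij}c_j+(T_{ij}-af_{ij})(c_i-c_j)
 \le G_{ij}c_i+G_{ji}c_j.
\end{align*}
It therefore suffices to show that every \(i\in A\) satisfies
\begin{equation}\label{eq:row}
 \frac1n\sum_{j\in A}G_{ij}\le a\gamma^2+\eta.
\end{equation}

Fix \(i\), and take \(\Phi_1,\Phi_2,m\) from Lemma~\ref{lem:scalar} with \((\pi,\kappa)=(\pi_i,\kappa_i)\).
We claim that
\begin{equation}\label{eq:entry}
 G_{ij}\le\max\{\Phi_1(f_{ij}),\Phi_2(f_{ij})\}.
\end{equation}
This is trivial if \(d_{ij}=0\).
Otherwise write \(D=d_{ij}\), \(t=f_{ij}\), and \(w=w_{ij}\).
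If \(t>0\), then \(t+\frac12\le D/\tau_i\), so \(w\le\kappa_i/(t+\frac12)\).
Thus \(2tw\le\Phi_1(t)\), which also holds for \(t=0\).
If \(f_{ji}=0\), then \(G_{ij}=2tw\) and we are done.

Assume that \(f_{ji}>0\).
Then \(f_{ji}\le D/\tau_j-\frac12\), and \(w\le\lambda\tau_j/D\) by Lemma~\ref{lem:budget}.
For \(t\ge\frac12\), these bounds give
\[
 T_{ij}-at\le\lambda-at+\bigl(t-\tfrac12\bigr)w\le\Phi_2(t).
\]
For \(t<\frac12\), they give
\begin{equation}\label{eq:small-t}
 T_{ij}-at\le\Bigl(\frac D{\tau_j}-\frac12+t\Bigr)\frac{\lambda\tau_j}D-at
 =\lambda-at-\lambda\Bigl(\frac12-t\Bigr)\frac{\tau_j}D.
\end{equation}
By \eqref{eq:growth}, the inequality \(\pos{d_{ik}-D}\le d_{jk}\), and Lemma~\ref{lem:weights}(b) for anchor \(j\),
\[
 1=\frac1n\sum_{k\in N}f_i(d_{ik})
 \le t+\frac{t+\frac12}{D}\cdot\frac1n\sum_{k\in N}d_{jk}
 \le t+\frac74\Bigl(t+\frac12\Bigr)\frac{\tau_j}D.
\]
So \(\tau_j/D\ge\frac47(1-t)/(t+\frac12)\), and the right-hand side of \eqref{eq:small-t} is at most \(\Phi_2(t)\).
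This proves \eqref{eq:entry}.

Lemma~\ref{lem:scalar} now gives \(G_{ij}\le\gamma^2+mf_{ij}\).
The left-hand side of \eqref{eq:row} is therefore at most \(a\gamma^2+m\pi_i\le a\gamma^2+\eta\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If all reports coincide, the social cost is zero.
Otherwise, multiply \eqref{eq:outcome} by \(f_{ij}/n^2\) and sum over \(i\in A\) and \(j\in N\).
By Lemmas~\ref{lem:cross} and~\ref{lem:same}, the anchors in \(A\) contribute at most
\[
 a(C_A+C_B)+aC_A+(a\gamma^2+\eta)C_A+a\Bigl(\frac43+\frac b2\Bigr)C_B
\]
to \(\SC(\SAC,\mathbf x)/n\).
Add the symmetric bound for the anchors in \(B\).
By \eqref{eq:constants} and \(a=1-b\), the total coefficient of \(C_A\) is
\[
 1+a+a\gamma^2+\eta+b\Bigl(\frac43+\frac a2\Bigr)
 =\frac{29}{10}-\frac b4\Bigl(b-\frac12\Bigr)^2\le\frac{29}{10}.
\]
By symmetry, the coefficient of \(C_B\) is also at most \(\frac{29}{10}\).
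Thus \(\SC(\SAC,\mathbf x)\le\frac{29}{10}\sum_ic_i\).
The points \(o_A,o_B\) were arbitrary, so the theorem follows.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

The first bound uses the balanced case of a family of profiles from \cite{CLW26}.

\begin{proposition}\label{prop:line}
On the line, the approximation ratio of Shift-and-Cap is at least \(\frac{67}{24}\).
\end{proposition}

\begin{proof}
Place \(m\) agents at \(0\), \(m\) agents at \(1\), and one agent at \(2\), and let \(m\to\infty\).
The outcome \(\{0,1\}\) costs \(1\), and both outcomes containing \(2\) cost \(m\).
For an anchor at \(0\) or \(1\), the law of \(\xi\) tends to the uniform distribution on \(\{0,1\}\).
In the limit, \(\tau=\frac25\), \(\theta(1)=\frac3{11}\), and \(\theta(2)=\frac6{11}\), so \(f(1)=2\) and \(f(2)=\frac{19}6\).
Summing over anchors at \(0\), \(1\), and \(2\), the point \(2\) is opened with probability
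\[
 \frac1n\Bigl(\frac12\cdot\frac{19}6+\frac12\cdot2+1+o(1)\Bigr)=\frac1n\Bigl(\frac{43}{12}+o(1)\Bigr).
\]
Since \(m/n\to\frac12\), the expected social cost tends to \(1+\frac{43}{24}=\frac{67}{24}\), while \(\OPT\le1\).
\end{proof}

\begin{proposition}\label{prop:star}
Let \(\Omega\) be the metric tree formed by countably infinitely many rays with a common origin.
Every strategyproof two-facility mechanism on \(\Omega\) that opens facilities only at reported locations has approximation ratio at least \(\frac94\).
\end{proposition}

\begin{proof}
Place \(n\ge4\) agents on distinct rays, each at distance \(1\) from the origin.
Some agent's report is opened with probability at most \(2/n\).
For \(t\ge2\), move her along her ray until she is at distance \(t\) from each other agent, and let \(p(t)\) be the probability that her report is opened.

At position \(t\), her truthful cost is \((1-p(t))t\).
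If she reports position \(t'=(1+\eps)t\) with \(0<\eps<1\), her cost is \(p(t')\eps t+(1-p(t'))t\).
Strategyproofness gives \(p(t')\le p(t)/(1-\eps)\).
Applying this along a geometric progression from \(2\) to \(t\) and letting \(\eps\to0\) yields \(p(t)\le p(2)\,t/2\le t/n\).

At \(t=n/2\), her expected cost is therefore at least \(n/4\).
In every outcome, at least \(n-3\) of the other agents pay at least \(2\) each.
Facilities at the origin and at her location cost \(n-1\) in total.
The ratio is at least \(\frac{2(n-3)+n/4}{n-1}\), which tends to \(\frac94\).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Shift-and-Cap is strategyproof in expectation on every metric space, and its worst-case ratio lies between \(\frac{67}{24}\) and \(\frac{29}{10}\).
An agent who lies is hurt when she is drawn as the anchor, and this loss allows a second draw that would be manipulable by itself.

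Several questions are left open.
We do not know the exact ratio of Shift-and-Cap, and we do not claim that its constants \(\frac12\) and \(\frac23\) are the best choices.
Among strategyproof mechanisms that open facilities only at reports, the best ratio achievable on all metric spaces is between \(2.25\) and \(2.9\).
It would also be interesting to know whether balancing incentives across anchors helps with three or more facilities.

\section*{AI Use Statement}
The mechanism, proofs, and text of this paper were produced by an AI model.
The proofs use no computer calculation and have not been formally verified.

\appendix

\section{Auxiliary Proof for the Approximation Ratio}\label{app:scalar}

We prove Lemma~\ref{lem:scalar}.
Since \(\eta=\frac54(b-\frac{13}{30})^2+\frac{37}{360}\), we have
\begin{equation}\label{eq:eta-1}
 \eta\ge\tfrac1{10}\ \text{ for all }b,
 \qquad
 \eta\ge\tfrac18\ \text{ for }b\le\tfrac3{10}.
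\end{equation}
The quadratics \(\frac{27}{80}-\frac{13}{12}b+\frac{31}{32}b^2\) and \(\frac7{80}-\frac7{12}b+\frac54b^2\) have negative discriminants, so
\begin{equation}\label{eq:eta-2}
 \eta\ge\tfrac9{32}b^2,
 \qquad
 \eta\ge\tfrac14-\tfrac b2=\tfrac{2a-1}4.
\end{equation}
Direct expansion gives
\begin{equation}\label{eq:gamma}
 \lambda-\gamma^2=\tfrac a2-\tfrac14\bigl(a-\tfrac12\bigr)^2.
\end{equation}
We take
\[
 y=\pos{\sqrt{2\kappa}-\gamma},
 \qquad
 m=\max\Bigl\{2y^2,\ \tfrac38\pos{\kappa-a},\ \eta\Bigr\}.
\]

\subsection{The bound on the slope}

We show that \(m\pi\le\eta\) by considering the three terms in the definition of \(m\).
The third is immediate from \(\pi\le1\).

For the second, assume that \(\kappa>a\).
Under the first alternative of \eqref{eq:budget}, \(\pi+(\kappa-a)\le\frac32b\), so \(\pi(\kappa-a)\le\frac9{16}b^2\).
Under the second, \(\pi(\kappa-a)\le b-\frac13\le\frac34b^2\).
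In both cases \(\frac38\pi(\kappa-a)\le\frac9{32}b^2\le\eta\).

For the first term, assume that \(y>0\), so that \(2\kappa=(\gamma+y)^2\).
Let \(\zeta=1-\gamma=\frac14-\frac b2\).
Using \(\lambda=\gamma+\frac14\), we get
\begin{equation}\label{eq:lambda-kappa}
 2(\lambda-\kappa)=\tfrac32-2y-(y-\zeta)^2.
\end{equation}

\paragraph{First alternative of \eqref{eq:budget}.}
If \(b\le\frac3{10}\), then \(2y^2\pi\le y^2(\frac32-2y)\le\frac18\le\eta\).
If \(b>\frac3{10}\), then \(\zeta<\frac1{10}\), and
\((y-\zeta)^2\ge\frac35(y-\zeta)-\frac9{100}\ge\frac35y-\frac3{20}\).
Hence
\[
 2y^2\pi\le y^2\Bigl(\frac{33}{20}-\frac{13}5y\Bigr)\le\frac{1331}{13520}<\frac1{10}\le\eta,
\]
where the cubic is maximized over \(y\ge0\) at \(y=\frac{11}{26}\).

\paragraph{Second alternative of \eqref{eq:budget}.}
Now \eqref{eq:lambda-kappa} gives \(\pi\le1-y\).
Since \(\sqrt{2\kappa}\le\frac76\), we have \(y\le y_0:=\frac5{12}-\frac b2\).
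The function \(2y^2(1-y)\) increases on \([0,\frac23]\), so \(2y^2\pi\le2y_0^2(1-y_0)\).
In terms of \(y_0\), we have \(\eta=5y_0^2-2y_0+\frac{109}{360}\).
Therefore
\[
 \eta-2y_0^2(1-y_0)=2y_0\Bigl(y_0-\frac14\Bigr)^2+\Bigl(4y_0^2-\frac{17}8y_0+\frac{109}{360}\Bigr)\ge0,
\]
because \(y_0>0\) and the last quadratic has negative discriminant.

\subsection{The affine upper bound}

\paragraph{The function \(\Phi_1\).}
We have \(\Phi_1(0)=0\).
For \(t>0\), Cauchy--Schwarz gives
\[
 2\kappa\le(\gamma+y)^2\le(\gamma^2+2y^2t)\Bigl(1+\frac1{2t}\Bigr).
\]
Thus \(\Phi_1(t)\le\gamma^2+2y^2t\le\gamma^2+mt\).

\paragraph{The function \(\Phi_2\) for \(t\ge\frac12\).}
Put \(e=t-\frac12\).
By \eqref{eq:gamma},
\[
 \Phi_2(t)-\gamma^2\le-ae+\frac{\kappa e}{1+e}
 \le\pos{\kappa-a}\frac e{1+e}
 \le\frac38\pos{\kappa-a}\,t\le mt.
\]
The third inequality follows from \(6e^2-7e+3\ge0\).

\paragraph{The function \(\Phi_2\) for \(t<\frac12\).}
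Put \(\eps=\frac12-t\in(0,\frac12]\) and \(\psi=\eps(\frac12+\eps)/(1-\eps)\).
By \eqref{eq:gamma} and \(m\ge\eta\), it suffices to prove
\begin{equation}\label{eq:last}
 a\eps-\tfrac14\bigl(a-\tfrac12\bigr)^2\le\eta t+\tfrac27(3-a)\psi.
\end{equation}
We use the two identities
\begin{align}
 \frac t{10}+\frac{23}{35}\psi-\frac7{10}\eps
 &=\frac{204\eps^2-73\eps+7}{140(1-\eps)},\label{eq:check-1}\\
 \frac t4+\frac47\psi-\eps+\frac3{50}
 &=\frac{2550\eps^2-1609\eps+259}{1400(1-\eps)}.\label{eq:check-2}
\end{align}
The numerators have discriminants \(-383\) and \(-52919\), so both expressions are positive.

For \(a\le\frac7{10}\), inequality \eqref{eq:last} follows from \eqref{eq:check-1} and \(\eta\ge\frac1{10}\).
For \(a\ge\frac7{10}\), use \(\eta\ge\frac{2a-1}4\) from \eqref{eq:eta-2}, together with
\[
 \tfrac14\bigl(a-\tfrac12\bigr)^2=\tfrac15\bigl(a-\tfrac7{10}\bigr)+\tfrac14\bigl(a-\tfrac9{10}\bigr)^2.
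\]
It remains to show that
\[
 \tfrac{2a-1}4\,t+\tfrac27(3-a)\psi-a\eps+\tfrac15\bigl(a-\tfrac7{10}\bigr)\ge0.
\]
The left-hand side is affine in \(a\).
It equals \eqref{eq:check-1} at \(a=\frac7{10}\) and \eqref{eq:check-2} at \(a=1\), so it is positive throughout \([\frac7{10},1]\).
This completes the proof of Lemma~\ref{lem:scalar}.\qed

\end{document}
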